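# Uniform consistency and limit distributions for the scale-based estimate of effective dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Marron estimate the effective dimension of noisy data at scale $s$ by an average of angles, $T_k(s)$. They show that at a fixed scale it converges in probability to a population value $D_k(s)$. We prove that, for every density, the convergence is uniform over each compact set of scales at which $D_k$ is defined, with exponentially small error probability. We then find the limit distributions on compact intervals of positive scales, for positive densities satisfying a Lipschitz condition and a tail condition. These include every bounded signal observed with nondegenerate Gaussian noise. The normalized error behaves like a continuous Gaussian process plus a noise that is independent from scale to scale. The largest error has exact order $\sqrt{\log n/n}$, and its standardized version has an explicit limit law. This gives a simultaneous test of the normal null model with asymptotically exact level. Averaging over nearby scales removes the noise and gives a root-$n$ functional central limit theorem.

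**Keywords and phrases:** manifold learning, intrinsic dimension, scale space, simultaneous inference.

## 1. Introduction

A noisy sample from a surface in space looks three-dimensional through a small window and two-dimensional through a larger one. Wang and Marron (2008) turned this observation into a method. Around each data point they draw a sphere of radius $s$, select the $k+1$ observations closest to that sphere, and measure an angle between them. The rescaled average $T_k(s)$ of these angles is plotted against $s$, and the dimension is read from the whole curve.

The theory behind the method concerns a single point of the curve. Their main result, Theorem 3.4, says that $T_k(s)\to D_k(s)$ in probability for fixed $s$ and $k$. It rests on a variance lemma for twice continuously differentiable densities, and it gives no rate. They leave open the asymptotic distribution of the statistic across scales, as well as multiple comparison procedures that improve on Bonferroni's.

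In this paper we strengthen their theorem in two ways. First, we remove the smoothness assumption and make the convergence almost sure and uniform over compact sets of scales at which $D_k$ is defined. Second, we obtain the distribution theory on any interval $I=[a,b]$ with $0<a<b$, under a regularity condition (R) that covers noisy manifolds. For an explicit continuous Gaussian process $G$ and an explicit function $\tau>0$, the error $\sqrt n\,(T_k(s)-D_k(s))$ is asymptotically normal with variance $\operatorname{Var}G(s)+\tau^2(s)$, and

$$
\sup_{s\in I}\frac{\sqrt n\,|T_k(s)-D_k(s)|}{\tau(s)}-\sqrt{2\log n}\ \xrightarrow{L}\ \sup_{s\in I}\frac{|G(s)|}{\tau(s)} .
$$

Several of our tools are borrowed. The Gaussian approximation combines the covariance identity of Chatterjee (2008) with the smooth maximum and interpolation argument used by Chernozhukov, Chetverikov and Kato (2013). Koike (2019) made a similar combination for Wiener functionals. The splitting of a variance into a linear and a degenerate part is familiar for sparse counts of interpoint distances (Jammalamadaka and Janson 1986). That a strongly dependent component can replace the Gumbel law of a Gaussian maximum goes back to Mittal and Ylvisaker (1975). Extreme value theory was used for simultaneous scale space inference, in curve estimation, by Hannig and Marron (2006).

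Section 1.1 describes the closest results. Section 2 recalls the statistic, and Section 3 states the lemmas and theorems. Examples are in Section 4 and a discussion is in Section 5. The proofs are in the Appendix.

### *1.1. Nearest neighbor limit theory*

We know of no later limit theorem for $T_k(s)$ at a positive scale. Much more is known about statistics of ordinary nearest neighbors, which correspond to $s=0$. Central limit theorems were given by Bickel and Breiman (1983) and Chatterjee (2008). Penrose and Yukich (2013) proved laws of large numbers and central limit theorems on manifolds, including for the dimension estimator of Levina and Bickel (2005). Díaz, Quiroz and Velasco (2019) found the limit law of a local angle statistic at one point. Ong et al. (2026) proved consistency of an estimator based on ratios of neighbor distances. Other scale-dependent notions of dimension are studied by Little, Maggioni and Rosasco (2017) and by Seo, Jeong and Kim (2026).

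Two features of nearest neighbors are lost when $s>0$. The selected points do not approach the center, so the statistic is not spatially local. Also, one point may be selected by arbitrarily many centers, so the cone lemma of Stone (1977) is not available. We use instead the facts that thin shells have small volume, and that the graph they define has few short cycles.

## 2. The scale space statistic

Let $X,X_1,\dots,X_n$ be independent with law $P$ and density $f$ on $\mathbb R^d$, $d\ge2$. Fix $1\le k\le d-1$ and put $q=k+1$. For unit vectors $u_1,\dots,u_q$ let

$$
h(u_1,\dots,u_q)=k+a_k^{-1}\angle\big(u_q,\operatorname{span}(u_1,\dots,u_k)\big).
$$

The angle lies in $[0,\pi/2]$, and $a_k$ is its mean for independent uniform directions in $\mathbb R^{k+1}$.

Given $s\ge0$, rank the points $X_j$, $j\ne i$, by $\big||X_j-X_i|-s\big|$, breaking ties by index. Call the first $q$ of them the *$s$-neighbors* of $X_i$. Let $\theta_i(s)$ be the value of $h$ at their directions from $X_i$. The statistic of Wang and Marron is

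$$
T(s)=T_k(s)=\frac1n\sum_{i=1}^n\theta_i(s).
$$

We suppress $k$ from now on. Theorems 3.3 and 3.8 use only that $h$ is bounded, measurable and not almost everywhere constant.

## 3. Limit theory for effective dimensionality

### 3.1. The population curve

Write $du$ for the uniform probability measure on the unit sphere, and define

$$
g_s(x)=\int f(x+su)\,du,\qquad \nu_{x,s}(du)=\frac{f(x+su)}{g_s(x)}\,du .
$$

Thus $\nu_{x,s}$ is the law of the direction of an observation at distance $s$ from $x$. Since $\int g_s=1$, the function $g_s$ is finite almost everywhere. The $k$th component of the Vector Dimensionality is

$$
D(s)=E\psi_s(X),\qquad\text{where}\quad \psi_s(x)=\int h\,d\nu_{x,s}^{\otimes q}.
$$

This definition requires $g_s(X)>0$ almost surely, and we call such a scale *admissible*. If $f>0$ almost everywhere, every $s\ge0$ is admissible.

### 3.2. Uniform consistency

The first lemma takes the place of the cone lemma. It puts no restriction on the shape of the neighborhood.

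**Lemma 3.1.** *Let $A\subset\mathbb R^d$ be a Borel set of volume at most $K/n$. Let $\zeta_i\in[0,1]$ be a measurable function of $X_i$ and of the set of sample points in $X_i+A$. Then for every $\epsilon>0$ the average $\bar\zeta$ satisfies $P(|\bar\zeta-E\bar\zeta|>\epsilon)\le Ce^{-cn}$, where $C,c>0$ depend only on $f$, $K$ and $\epsilon$.*

**Lemma 3.2.** *For every density and every compact set $I$ of admissible scales, $\sup_{s\in I}|ET(s)-D(s)|\to0$.*

**Theorem 3.3.** *Let $f$ be any density and let $I\subset[0,\infty)$ be a compact set of admissible scales. For every $\epsilon>0$ there are $C,c>0$ such that, for all $n>q$,*

$$
P\Big(\sup_{s\in I}|T(s)-D(s)|>\epsilon\Big)\le Ce^{-cn}.
$$

*In particular, $T\to D$ uniformly on $I$ almost surely.*

### 3.3. Asymptotic distribution

In this subsection $I=[a,b]$ with $0<a<b<\infty$, and we assume the following.

**Condition (R).** The density $f$ is positive and bounded, and $\int f^\kappa<\infty$ for some $\kappa\in(0,1/2)$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that

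$$
|f(y)-f(x)|\le C_\epsilon|y-x|\,f(x)^{1-\epsilon}\qquad\text{whenever }|y-x|\le1 .
$$

Let $h_{j,s}(x,u)$ be obtained by fixing the $j$th argument of $h$ at $u$, integrating the other arguments against $\nu_{x,s}$, and subtracting $\psi_s(x)$. Put

$$
\beta_s(y)=\sum_{j=1}^q\int\frac{f(y-su)}{g_s(y-su)}\,h_{j,s}(y-su,u)\,du,\qquad \phi_s=\psi_s+\beta_s-D(s).
$$

Here $\psi_s(y)$ is the effect of an observation at $y$ as a center, and $\beta_s(y)$ is its effect as an $s$-neighbor of other centers.

Given $X$, let $U,U_1,\dots,U_q$ be independent with law $\nu_{X,s}$. Define

$$
\rho=\frac{g_s(X)}{g_s(X)+g_s(X+sU)},\qquad \pi_{jl}=\binom{j+l-2}{j-1}\rho^{\,j}(1-\rho)^{l-1},
$$

$$
\tau^2(s)=E\operatorname{Var}\big(h(U_1,\dots,U_q)\mid X\big)+\sum_{j,l=1}^qE\big[\pi_{jl}\,h_{j,s}(X,U)\,h_{l,s}(X+sU,-U)\big]. \tag{1}
$$

The double sum comes from pairs of points that select each other.

**Lemma 3.4.** *We have $E\phi_s(X)=0$. There is $L\in L^2(P)$ with $|\phi_s|\le L$ and $|\phi_s-\phi_t|\le L|s-t|$ for $s,t\in I$. The functions $D$ and $\tau^2$ are Lipschitz on $I$, and $\tau^2>0$.*

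Let $G_n(s)=n^{-1/2}\sum_i\phi_s(X_i)$, and let $G$ be the centered Gaussian process with covariance $E\phi_s(X)\phi_t(X)$. By Lemma 3.4 and Kolmogorov's criterion, $G$ can be taken continuous and $G_n\xrightarrow{L}G$ in $C(I)$. The next three lemmas describe the rest of the error.

**Lemma 3.5.** *The centered process $W_n$ defined in (7) below satisfies*

$$
\sup_{s\in I}\big|\sqrt n\,(T(s)-D(s))-G_n(s)-W_n(s)\big|\xrightarrow{P}0 .
$$

**Lemma 3.6.** *There are $C,c>0$ such that, for $s,t\in I$ and $\Delta=n|s-t|$,*

- *(a) $|EW_n(s)G_n(t)|\le Cn^{-c}$;*
- *(b) $|EW_n(s)W_n(t)-\tau^2(s)|\le C\Delta+Cn^{-c}$ if $\Delta\le1$;*
- *(c) $|EW_n(s)W_n(t)|\le C\Delta^{-1/4}+Cn^{-c}$ if $\Delta\ge1$.*

**Lemma 3.7.** *Fix $K$ and let $p\le n^K$. Let each of $F_1,\dots,F_p$ have the form $\int G_n\,d\mu+\int W_n\,d\mu'$, with nonrandom signed measures on $I$ of total variation at most $K$. Let $N$ be a centered Gaussian vector whose covariances differ from those of $F$ by $o(\log^{-2}n)$, uniformly in the entries. Then for $\chi\in C_b^3(\mathbb R)$,*

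$$
\sup_y\big|E\chi(\max_\alpha F_\alpha-y)-E\chi(\max_\alpha N_\alpha-y)\big|\to0 .
$$

*If $p$ is fixed, then also $E\Phi(F)-E\Phi(N)\to0$ for $\Phi\in C_b^3(\mathbb R^p)$.*

**Theorem 3.8.** *Assume (R), and let $I=[a,b]$ with $0<a<b<\infty$.*

*(i) For distinct $s_1,\dots,s_p\in I$,*

$$
\Big(\sqrt n\,(T(s_j)-D(s_j))\Big)_{j\le p}\xrightarrow{L}\big(G(s_j)+\tau(s_j)Z_j\big)_{j\le p},
$$

*where the $Z_j$ are standard normal, independent of each other and of $G$.*

*(ii) The largest error satisfies*

$$
\sup_{s\in I}\frac{\sqrt n\,|T(s)-D(s)|}{\tau(s)}-\sqrt{2\log n}\ \xrightarrow{L}\ \sup_{s\in I}\frac{|G(s)|}{\tau(s)}, \tag{2}
$$

$$
\sqrt{\frac n{2\log n}}\ \sup_{s\in I}|T(s)-D(s)|\ \xrightarrow{P}\ \max_{s\in I}\tau(s). \tag{3}
$$

*(iii) Let $w=n^{-3/4}$ and $\bar T(s)=(2w)^{-1}\int_{s-w}^{s+w}T(t)\,dt$. Then $\sup_I|\sqrt n\,(\bar T-D)-G_n|\xrightarrow{P}0$. Hence $\sqrt n\,(\bar T-D)\xrightarrow{L}G$ in $C(I)$.*

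So $\bar T$ has strictly smaller asymptotic variance than $T$ at each scale, and a faster uniform rate. For bounded $v$ with $Ev(X)=0$, identity (6) below shows that the derivative of $D(s)$ along $f(1+\epsilon v)$ at $\epsilon=0$ is $E\phi_s(X)v(X)$. The influence function of $\bar T(s)$ is therefore the efficient one.

### 3.4. A simultaneous hypothesis test

Wang and Marron compare $T$ with pointwise bands simulated from a standard normal law. By (3), a band around $D$ of width $O(n^{-1/2})$ is crossed somewhere in $I$ with probability tending to one, even under the null hypothesis. Formula (2) gives the correct width.

**Corollary 3.9.** *Let $I=[a,b]$ with $0<a<b<\infty$. Compute $D$, $\tau$ and $G$ for the standard normal law on $\mathbb R^{k+1}$. For $0<\alpha<1$, let $c_\alpha$ be the upper $\alpha$ quantile of $\sup_I|G|/\tau$. Reject when*

$$
|T(s)-D(s)|>\tau(s)\,\frac{\sqrt{2\log n}+c_\alpha}{\sqrt n}\quad\text{for some }s\in I .
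$$

*Under this normal law the rejection probability tends to $\alpha$. It tends to one exponentially fast under any density for which all scales in $I$ are admissible and whose population curve differs from $D$ somewhere in $I$.*

## 4. Examples

**Example 1: Noisy manifolds**

Let $X$ be the sum of a bounded random vector and an independent nondegenerate Gaussian vector. The signal may lie on a circle, a Swiss roll or a fractal set. Differentiating the convolution gives $|\nabla\log f(x)|\le C(1+|x|)$, and also $f(x)\le Ce^{-c|x|^2}$. Therefore, for $|y-x|\le1$,

$$
|f(y)-f(x)|\le C|y-x|f(x)e^{C|x|}\le C_\epsilon|y-x|f(x)^{1-\epsilon}.
$$

So (R) holds, and Theorem 3.3 applies on every interval $[0,b]$.

**Example 2: The normal null model**

For the standard normal law, $\nu_{x,s}$ is the von Mises–Fisher law with density proportional to $e^{-s\langle x,u\rangle}$. As $|x|\to\infty$ it concentrates around $-x/|x|$, so $\psi_s(x)\to k$. Also $f(x)/g_s(x)\to0$, so $\beta_s(x)\to0$. Hence $\phi_s(x)\to k-D(s)<0$, which shows that $\operatorname{Var}G(s)>0$ for every $s>0$.

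For $d=2$ and $k=1$, two lines whose polar angles differ by $t$ meet at the angle $\frac\pi4-\frac2\pi\sum_{m\text{ odd}}m^{-2}\cos2mt$. In terms of the modified Bessel functions $I_m$, the null curve is therefore

$$
D(s)=2-\frac8{\pi^2}\sum_{m\text{ odd}}\frac1{m^2}\int_0^\infty\Big(\frac{I_{2m}(sr)}{I_0(sr)}\Big)^2re^{-r^2/2}\,dr .
$$

## 5. Summary and discussion

The curve $T$ is uniformly consistent on compact sets of admissible scales, with no smoothness assumption. Under (R) and at positive scales, its error has two parts of the same pointwise order. One is continuous in the scale. The other decorrelates over changes of scale of order $1/n$, determines the size of the largest error, and can be averaged away.

Some questions remain.

- Theorem 3.8 does not cover scales that shrink to zero with $n$. Neither theorem covers noiseless data on a lower-dimensional manifold.
- We give no rate in (2). The proof discards terms of order $\log\log n/\sqrt{\log n}$, so in moderate samples it is prudent to simulate the null law of the supremum.
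- Confidence bands for an unknown $f$ would require estimates of $\tau$ and of the covariance of $G$.

## Appendix: Proofs

Constants $C,c>0$ may change from line to line, and $n$ is large. We write $|A|$ for the volume of a set in $\mathbb R^d$. We use the standard fact that $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ are within total variation distance $p$. The same bound then holds for the corresponding point processes.

### A.1. Proof of Lemma 3.1

Choose $\eta\in(0,\epsilon)$ so small that two conditions hold. First, $|E|\le\eta K$ implies $P(E)\le\epsilon/2$. Second, $\{1,\dots,n\}$ has at most $e^{n\epsilon^2/4}$ subsets of size at most $\eta n$.

Let $\Omega$ be the set of samples such that, for every such subset $J$, at most $\epsilon n$ indices $i\notin J$ satisfy $X_i\in\bigcup_{j\in J}(X_j-A)$. This union has volume at most $\eta K$. Conditioning on $(X_j)_{j\in J}$, Hoeffding's inequality bounds the failure probability for one $J$ by $e^{-n\epsilon^2/2}$. So $P(\Omega^c)\le e^{-n\epsilon^2/4}$.

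If two samples in $\Omega$ differ in at most $\eta n$ coordinates, then at most $(\eta+2\epsilon)n$ of the $\zeta_i$ differ. Let $m$ be a median of $\bar\zeta$. The sets

$$
E_1=\Omega\cap\{\bar\zeta\le m\},\qquad E_2=\Omega\cap\{\bar\zeta>m+3\epsilon\}
$$

are therefore at Hamming distance more than $\eta n$. By the bounded differences inequality (McDiarmid 1989), sets at Hamming distance at least $t$ in a product probability space satisfy $P(E_1)P(E_2)\le e^{-t^2/n}$. As $P(E_1)\ge1/3$, we get $P(E_2)\le3e^{-\eta^2n}$.

The lower tail is treated in the same way. It follows that $|E\bar\zeta-m|\le4\epsilon$ for large $n$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### A.2. Proofs of Lemma 3.2 and Theorem 3.3

Let $v_s(w)$ be the volume of $\{z:||z|-s|\le w\}$. Give $z\ne0$ the coordinates $V=nv_s(||z|-s|)$ and $u=z/|z|$. They carry the measure $n\,dz$ to $dV\,du$.

Fix $K$ and let $A=\{z:V\le K\}$. This set has volume $K/n$, and on it $|z-su|\le w_n:=C(K/n)^{1/d}$ for every $s$. Put

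$$
e_s(x)=n\int_A|f(x+z)-f(x+su)|\,dz .
$$

Continuity of translation in $L^1$ gives

$$
\sup_s\int e_s(x)\,dx\le K\sup_{|y|\le w_n}\|f(\cdot+y)-f\|_1\to0 .
$$

Given $X_1=x$, consider the coordinates $(V,u)$ of those $X_j-x$, $j\ge2$, that lie in $A$. Their law is within total variation distance $3e_s(x)+2Kg_s(x)/n$ of a Poisson process with intensity $g_s(x)\,dV\,\nu_{x,s}(du)$ on $\{V\le K\}$. The Lebesgue integral of this bound tends to zero uniformly in $s$. The distance is at most one and $P$ is absolutely continuous, so the $P$-integral of the distance also tends to zero uniformly in $s$.

Call a center *good at $s$* if its $q+1$ smallest values of $V$ are at most $K$ and are separated by gaps greater than $1/K$. For the Poisson process, the probability of not being good is at most $b_K(g_s(x))$, where

$$
b_K(g)=\min\{1,\ P(\mathrm{Poisson}(Kg)\le q)+qg/K\}.
$$

The map $s\mapsto g_s$ is continuous into $L^1$, so $s\mapsto Eb_K(g_s(X))$ is continuous. At admissible scales it decreases to zero as $K\to\infty$. By Dini's theorem, given $\epsilon>0$ we can fix $K$ so that $\sup_IEb_K(g_s(X))\le\epsilon/2$. Then for large $n$,

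$$
\sup_{s\in I}P(X_1\text{ is not good at }s)\le\epsilon. \tag{4}
$$

In the Poisson process the directions are independent with law $\nu_{x,s}$, and are independent of the $V$ coordinates. Hence $\sup_I|ET-D|\le C\epsilon$ for large $n$, with $C$ depending only on $h$. This proves Lemma 3.2.

Now take an $n^{-2}$-net of $I$ with $O(n^2)$ points. The function $v_s$ is Lipschitz on $[0,1]$, uniformly in $s\in I$. So at a good center, the $q+1$ smallest distances to the sphere are separated by at least $c/(Kn)$. It follows that $\theta_i(t)=\theta_i(s)$ whenever $X_i$ is good at $s$ and $|t-s|\le n^{-2}$.

Let $T^\circ(s)=n^{-1}\sum_i\theta_i(s)1\{X_i\text{ good at }s\}$, and let $R(s)$ be the fraction of centers that are not good at $s$. For $|t-s|\le n^{-2}$,

$$
|T(t)-ET(t)|\le|T^\circ(s)-ET^\circ(s)|+\|h\|_\infty\big(R(s)+ER(s)\big).
$$

Lemma 3.1 applies to $R(s)$ and, after rescaling, to $T^\circ(s)$. Its constants do not depend on $s$. A union bound over the net, together with (4) and Lemma 3.2, proves Theorem 3.3. ∎

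### A.3. Proofs of Lemmas 3.4 and 3.5

From now on (R) holds. Since $f$ is bounded, iterating (R) gives $f(y)\le Cf(x)^{1-\epsilon}$ for $|x-y|\le R$, for any fixed $R$ and $\epsilon$. Use this bound in both directions, and apply (R) along the segment from $y$ to $z$. For all fixed $R,\epsilon>0$ we obtain

$$
\frac{f(y)}{f(z)}\le Cf(x)^{-\epsilon},\qquad\Big|\frac{f(y)}{f(z)}-1\Big|\le C|y-z|f(x)^{-\epsilon}\qquad(|y-x|,|z-x|\le R). \tag{5}
$$

Consequently $\psi_s(y)$, $\beta_s(y)$, $h_{j,s}(y,u)$ and $g_s(y+su)/g_s(y)$ are bounded by $Cf(x)^{-\epsilon}$ for $|y-x|\le R$ and $s\in I$. For fixed $u$ they are Lipschitz in $(y,s)$ with a constant of the same form.

Now $Ef(X)^{-1/2}=\int f^{1/2}<\infty$, and $\epsilon$ is arbitrary. This gives the envelope and Lipschitz claims of Lemma 3.4. It also shows that $\phi_s(X)$ and $\beta_s(X)$ have moments of every order, bounded uniformly in $s\in I$.

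The substitution $y=x+su$ gives, for any $v$ for which the integrals converge absolutely,

$$
\sum_jE\big[h_{j,s}(X,U)\,v(X+sU)\big]=E\beta_s(X)v(X). \tag{6}
$$

Taking $v=1$ shows that $E\beta_s(X)=0$, and so $E\phi_s(X)=0$.

To prove $\tau^2>0$, consider the map $(x,u)\mapsto(x+su,-u)$. It preserves $dx\,du$, and it interchanges $j$ and $l$ in the weight $\pi_{jl}f(x)f(x+su)/g_s(x)$. By the inequality $2|yz|\le y^2+z^2$, the double sum in (1) is at most

$$
\sum_{j\le q}E\Big[h_{j,s}(X,U)^2\sum_{l\le q}\pi_{jl}\Big]
$$

in absolute value. The numbers $\pi_{jl}$, $l\ge1$, are positive negative binomial probabilities, so $\sum_{l\le q}\pi_{jl}<1$. By orthogonal projection, $\sum_jEh_{j,s}^2\le E\operatorname{Var}(h\mid X)$. Thus $\tau^2(s)>0$ if some $Eh_{j,s}^2$ is positive. Otherwise $\tau^2(s)=E\operatorname{Var}(h\mid X)$, which is positive because $f>0$ and $h$ is not almost everywhere constant. This proves Lemma 3.4.

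*Construction of $W_n$.* We write $\Lambda$ for any deterministic factor of size $n^{o(1)}$ that is uniform in the scales and locations involved. We write $\approx$ for equality up to a uniform error $O(n^{-c})$.

Fix $\gamma<1$ with $\gamma(1-\kappa)>1/2$, and let $B=\{f\ge n^{-\gamma}\}$. Since $\int f^\kappa<\infty$,

$$
P(B^c)=O(n^{-1/2-c}),\qquad|B|=O(n^{1/2-c}).
$$

For $x\in B$, the factor $Cf(x)^{-\epsilon}$ in (5) may be replaced by $\Lambda$.

Let $\omega$ be the area of the unit sphere. Then $\lambda_s(x)=\omega s^{d-1}g_s(x)$ is the density of $|X-x|$ at $s$, and it is bounded for $s\in I$. By (5) we can choose $\ell_n\le\Lambda$ so that $\delta(x)=\ell_n/(nf(x))$ satisfies

$$
n\lambda_s(x)\delta(x)\ge\log^2n,\qquad c/n\le\delta(x)\le Cn^{-c}\qquad(x\in B,\ s\in I).
$$

Define the shell $A_s(x)=\{y:||y-x|-s|\le\delta(x)\}$ for $x\in B$, and put $A_s(x)=\emptyset$ otherwise. Then $P(A_s(x))\le\Lambda/n$.

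Say that $x$ is *active* in a finite set $\mathcal Y$ if $A_s(x)$ contains at least $q$ points of $\mathcal Y$. In that case write its $s$-neighbors as $x+r_ju_j$ and put

$$
\xi_s(x,\mathcal Y)=h(u_1,\dots,u_q)-\int h\,d\nu_{x,r_1}\cdots d\nu_{x,r_q}.
$$

Otherwise put $\xi_s(x,\mathcal Y)=0$. This score is bounded and depends only on the points in the shell. For a random sample it has mean zero conditionally on the distances from $x$. With $\mathcal X=\{X_1,\dots,X_n\}$, define

$$
W_n(s)=n^{-1/2}\sum_{i=1}^n\big[\xi_s(X_i,\mathcal X)-\beta_s(X_i)\big]. \tag{7}
$$

*Proof of Lemma 3.5.* For $x\in B$, the shell of half the width contains fewer than $q$ sample points with probability at most $e^{-c\log^2n}$. Take a union bound over the centers and over an $n^{-2}$-net of scales. With probability tending to one, every $X_i\in B$ is then active at every $s\in I$.

For an active center, (5) gives $|\theta_i(s)-\psi_s(X_i)-\xi_s(X_i,\mathcal X)|\le\Lambda\delta(X_i)$. On the event above, the supremum in the lemma is therefore at most

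$$
n^{-1/2}\sum_i\big[C1_{B^c}(X_i)+\Lambda\delta(X_i)1_B(X_i)\big].
$$

The mean of this bound is at most $Cn^{1/2}P(B^c)+\Lambda n^{-1/2}|B|\to0$. ∎

### A.4. Proof of Lemma 3.6

*Step 1: the shell graph.* Fix $s,t\in I$, and take an independent sample from $P$ of size at most $2n+1$. Join two points if either lies in the shell of the other at scale $s$ or $t$. Let $M$ be one plus the largest degree. We claim that

$$
\|M\|_r\le\Lambda\ \text{ for each fixed }r,\qquad P(X_1\text{ lies on a cycle of length 3 or 4})\approx0 . \tag{8}
$$

Condition on a vertex $x$. It is isolated unless it lies within distance $b+1$ of $B$. In that case (5) shows that, within distance $4(b+1)$ of $x$, we have $f\le\Lambda f(x)$ and all shells have half-width at most $\bar\delta=\Lambda/(nf(x))=O(n^{-c})$.

For $|y-x|\le3(b+1)$, all points adjacent to $y$ thus lie in

$$
Q(y)=\{z:\operatorname{dist}(|z-y|,\{s,t\})\le\bar\delta\}.
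$$

This set has volume at most $C\bar\delta$ and probability at most $\Lambda/n$. Chernoff's bound gives the first claim.

Next, for $y\ne z$,

$$
|Q(y)\cap Q(z)|\le C\bar\delta\,(\bar\delta/|y-z|)^{1/2}.
$$

Indeed, for fixed $r\ge a/2$, the condition $y+ru\in Q(z)$ confines the component of $u$ along $z-y$ to two intervals of length $C\bar\delta/|y-z|$. A coordinate of a uniform direction falls in an interval of length $l$ with probability at most $C\sqrt l$.

Adjacent points are at least $a/2$ apart, so the expected number of triangles through $x$ is at most $\Lambda\bar\delta^{1/2}$. For a 4-cycle, let $y,z$ be the two vertices adjacent to $x$. Given $y$, the points $z\in Q(x)$ with $|z-y|\le\bar\delta^{1/2}$ fill a volume at most $C\bar\delta^{3/2}$. For all other $z$, the fourth vertex is confined to a volume $C\bar\delta^{5/4}$. So the expected number of 4-cycles through $x$ is at most $\Lambda\bar\delta^{1/4}$. This proves (8).

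*Step 2: adding one point.* Let $x\in B$. In polar coordinates about $x$, the restriction of $P$ to $A_s(x)$ is $(1+O(n^{-c}))\lambda_s(x)\,dr\,\nu_{x,s}(du)$, and its mass is at most $\Lambda/n$. So for a sample $\mathcal Y$ of size $n-O(1)$, the following holds up to a total variation error $O(n^{-c})$.

**(P)** The values $2n\lambda_s(x)|r-s|$ of the points in $A_s(x)$ form a unit rate Poisson process on an interval of length at least $2\log^2n$ starting at zero. The directions are independent with law $\nu_{x,s}$, and are independent of these values.

Put $p_l(\mu)=e^{-\mu}\mu^{l-1}/(l-1)!$. For $z\in B$ and a fixed point $y=z+ru$, conditioning on the rank of $y$ gives

$$
E\xi_t(z,\mathcal Y\cup\{y\})\approx\sum_{l=1}^qp_l\big(2n\lambda_t(z)|r-t|\big)\,h_{l,t}(z,u). \tag{9}
$$

This also holds when $y\notin A_t(z)$, since then the left side is zero and the right side is negligible.

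Let $B'=\{f\ge n^{-\gamma/2}\}$. Then $P(B')\approx1$, and by (5) all points within a fixed distance of $B'$ lie in $B$. Define

$$
J_t(y,\mathcal Y)=\sum_{z\in\mathcal Y}\big[\xi_t(z,\mathcal Y\cup\{y\})-\xi_t(z,\mathcal Y)\big].
$$

We claim that for $y$ within distance $b+1$ of $B'$,

$$
EJ_t(y,\mathcal Y)\approx\beta_t(y). \tag{10}
$$

Only points $z$ with $y\in A_t(z)$ contribute. Their expected number is at most $\Lambda$, and given $z$ the subtracted score has mean zero. So we may integrate (9) against $nf(z)\,dz$ over these $z$.

Write $z=y-ru$ and $z_0=y-tu$. On the domain of integration, $f$, $\lambda_t$ and $\delta$ at $z$ equal their values at $z_0$ up to factors $1+O(n^{-c})$, and $h_{l,t}(z,u)\approx h_{l,t}(z_0,u)$. Such a factor in the argument changes $p_l$ by $O(n^{-c})$, because $\mu p_l'(\mu)$ is bounded. The domain contains $\{|r-t|\le\delta(z_0)/2\}$, beyond which the integral of $p_l$ is negligible. Hence

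$$
EJ_t(y,\mathcal Y)\approx\sum_l\int\omega t^{d-1}f(z_0)\,h_{l,t}(z_0,u)\int_{\mathbb R}n\,p_l\big(2n\lambda_t(z_0)|r-t|\big)\,dr\,du .
$$

The inner integral equals $1/\lambda_t(z_0)$, which proves (10).

*Step 3: covariance with a sum of independent terms.* Write $x=X_1$ and $\xi=\xi_s(x,\mathcal X)$. Let $Y_j=x+r_jU_j$, $j\le q$, be the $s$-neighbors of $x$, and let $\mathcal Z$ consist of the other $n-q-1$ points. Then

$$
E[\xi\mid x,r_1,\dots,r_q,\mathcal Z]=0. \tag{11}
$$

Let $v$ be $\phi_t$ or $\beta_t$. By (11), (P), the Lipschitz bounds following (5), and (6),

$$
E\Big[\xi\sum_iv(X_i)\Big]=\sum_jE[\xi\,v(Y_j)]\approx E\beta_s(X)v(X). \tag{12}
$$

Here and below, inserting or removing the restriction $x\in B$ or $x\in B'$ costs $O(n^{-c})$, by the Cauchy–Schwarz inequality.

By exchangeability, (12) with $v=\phi_t$ proves (a). With $v=\beta_t$, and with $s$ and $t$ also interchanged, it gives

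$$
EW_n(s)W_n(t)\approx E\Big[\xi\sum_{z\in\mathcal X}\xi_t(z,\mathcal X)\Big]-E\beta_s(X)\beta_t(X). \tag{13}
$$

*Step 4: decoupling.* By (11), we may subtract $\sum_{z\in\mathcal Z}\xi_t(z,\mathcal Z\cup\{x\})$ from the sum in (13). What remains is

$$
\xi_t(x,\mathcal X)+\sum_j\xi_t(Y_j,\mathcal X)+\sum_{z\in\mathcal Z}\big[\xi_t(z,\mathcal X)-\xi_t(z,\mathcal Z\cup\{x\})\big]. \tag{14}
$$

Given $x,Y_1,\dots,Y_q$, the set $\mathcal Z$ is a sample from $P$ conditioned to avoid $H=\{z:||z-x|-s|\le|r_q-s|\}$. Take an independent copy $(X_i^*)$ of the sample. Replace each $X_i\in\mathcal Z$ by $X_i^*$ if $X_i^*\in H$. The resulting set $\mathcal Z'$ is a sample from $P$, independent of $(x,Y_1,\dots,Y_q)$.

Since $\xi=0$ otherwise, suppose that $x$ is active at scale $s$. Then $H\subset A_s(x)$. So in the graph on the pooled $2n$ points, all the $Y_j$ and all inserted points are adjacent to $x$. Exclude two events:

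- $x$ lies on a cycle of length 3 or 4 in the pooled graph;
- a removed point is within three steps of $x$ in the graph on $\mathcal X$.

Given $\mathcal X$, each point is removed with probability $P(H)\le\Lambda/n$. So by (8), both events have probability $O(n^{-c})$.

Outside these events, the shell of $Y_j$ contains the same points of $\mathcal X$ as of $\mathcal Z'\cup\{x\}$. Moreover, any $z\in\mathcal Z\cup\mathcal Z'$ adjacent to $Y_j$ lies in $\mathcal Z\cap\mathcal Z'$. The shell of such a $z$ does not contain $x$, another $Y_l$, an inserted point or a removed point. Thus (14) equals

$$
\xi_t(x,\mathcal X)+\sum_j\xi_t(Y_j,\mathcal Z'\cup\{x\})+\sum_jJ_t(Y_j,\mathcal Z'). \tag{15}
$$

Both (14) and (15) are bounded by $CM$, so the excluded events contribute $O(n^{-c})$ to the expectation.

Restrict to $x\in B'$ and integrate out $\mathcal Z'$ using (9) and (10). By (12), the last sum in (15) cancels the last term of (13). We obtain

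$$
EW_n(s)W_n(t)\approx E[\xi\,\xi_t(x,\mathcal X)]+\sum_{j,l}E\Big[\xi\,p_l\big(2n\lambda_t(Y_j)|r_j-t|\big)\,h_{l,t}(Y_j,-U_j)\Big]. \tag{16}
$$

*Step 5: evaluation.* First let $t=s$. By (P), the first term of (16) equals the first term of (1), up to $O(n^{-c})$. In the second term, (5) lets us replace $Y_j$ by $x+sU_j$ and $\xi$ by $h(U_1,\dots,U_q)-\psi_s(x)$. By (P), we may treat $2n\lambda_s(x)|r_j-s|$ as a Gamma$(j,1)$ variable independent of the directions. Since

$$
\int_0^\infty p_j(\mu)\,p_l\Big(\frac{1-\rho}{\rho}\,\mu\Big)\,d\mu=\pi_{jl},
$$

we get $EW_n(s)^2\approx\tau^2(s)$.

Next let $\Delta\le1$. If $x$ is active at both scales and has the same ordered neighbors, then $\xi_t(x,\mathcal X)=\xi$. The ordered neighbors can differ only if one of the first $q$ gaps between the ordered distances to the sphere is at most $2|s-t|$. By (P) and the boundedness of $\lambda_s$, this has probability at most $C\Delta+Cn^{-c}$. In the second term of (16), replacing $t$ by $s$ changes the argument of the Lipschitz function $p_l$ by at most $C\Delta+\Lambda/n$. It changes $h_{l,t}$ by at most $\Lambda/n$. This proves (b).

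Finally let $\Delta\ge1$. Let $E_0$ be the event that, at both scales, all $q$ neighbors of $x$ are at distance less than $|s-t|/2$ from the respective sphere. This event depends only on the distances from $x$. On it the two lists of neighbors are disjoint, so $E[\xi\,\xi_t(x,\mathcal X)1_{E_0}]=0$.

By (5), the numbers $\lambda_s(x)$, $\lambda_t(x)$ and $\lambda_t(Y_j)$ are at least $cf(x)^2$ when $x$ is active. So on $E_0$ the factor $p_l$ in (16) is at most $Ce^{-cf(x)^2\Delta}$. By (P), for $x\in B$ the same bound holds for $P(E_0^c\mid x)$, up to $O(n^{-c})$. Part (c) now follows from

$$
Ee^{-cf(X)^2\Delta}\le C\Delta^{-1/4}Ef(X)^{-1/2}. \qquad∎
$$

### A.5. Proof of Lemma 3.7

Let $(X_i')$ be an independent copy of the sample. For a function $F$ of the sample, let $\nabla_iF$ be $F$ minus its value after $X_i$ is replaced by $X_i'$. Let $\widetilde\nabla_iF$ be the same difference, computed after $X_1,\dots,X_{i-1}$ have been replaced by their copies. Telescoping, and exchanging $X_i$ with $X_i'$, gives Chatterjee's (2008) identity

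$$
\operatorname{Cov}(F,F')=E\Gamma(F,F'),\qquad\Gamma(F,F')=\tfrac12\sum_i\widetilde\nabla_iF\;\nabla_iF'. \tag{17}
$$

Take $F\in\{G_n(s),W_n(s)\}$ and $F'\in\{G_n(t),W_n(t)\}$. Then $\Gamma(F,F')$ is a function of $2n$ independent points. Resample one of them, and form the shell graph on all $2n+1$ points. Let $M'$ be $M$ plus the largest value of $|\phi_s|+|\phi_t|+|\beta_s|+|\beta_t|$ at these points. By (8) and the moment bounds of Section A.3, $\|M'\|_r\le\Lambda$ for each fixed $r$.

Each difference in the $i$th term of $\Gamma$ is at most $CM'n^{-1/2}$ in absolute value. It depends only on points within two steps of $X_i$ or $X_i'$. So the resampling affects at most $CM'^2$ terms, and changes $\Gamma$ by at most $CM'^4/n$.

For $r\ge2$, Burkholder's inequality bounds the $L^r$ norm of a centered function of independent variables by $C_r(\sum_j\|d_j\|_r^2)^{1/2}$, where $d_j$ is the change on resampling the $j$th variable. Hence

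$$
\|\nabla_iF\|_r\le\Lambda n^{-1/2},\qquad\|\Gamma(F,F')-EFF'\|_r\le\Lambda n^{-1/2}.
$$

By bilinearity and Minkowski's inequality, these bounds extend to the variables $F_\alpha$ of the lemma. Since $p\le n^K$, taking $r$ large gives

$$
E\max_{\alpha,\alpha'}|\Gamma(F_\alpha,F_{\alpha'})-EF_\alpha F_{\alpha'}|+\sum_iE\max_\alpha|\nabla_iF_\alpha|^3=O(n^{-1/3}). \tag{18}
$$

Let $\Phi\in C_b^3(\mathbb R^p)$. Let $L_2$ and $L_3$ bound the sums of the absolute values of its second and of its third partial derivatives. Take $N$ independent of both samples, and put $Y_v=\sqrt v\,F+\sqrt{1-v}\,N$. Gaussian integration by parts gives

$$
\frac d{dv}E\Phi(Y_v)=\frac1{2\sqrt v}\sum_\alpha E[F_\alpha\,\partial_\alpha\Phi(Y_v)]-\frac12\sum_{\alpha,\alpha'}E[N_\alpha N_{\alpha'}]\,E\partial_{\alpha\alpha'}\Phi(Y_v).
$$

Apply (17) to the first sum, conditionally on $N$, and expand $\nabla_i\partial_\alpha\Phi(Y_v)$ to first order. The absolute values of the remainders sum over $\alpha$ to at most $vL_3\max_\alpha|\nabla_iF_\alpha|^2$. The vectors $\widetilde\nabla_iF$ and $\nabla_iF$ have the same law, so Hölder's inequality yields

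$$
|E\Phi(F)-E\Phi(N)|\le L_2\,E\max_{\alpha,\alpha'}|\Gamma(F_\alpha,F_{\alpha'})-EN_\alpha N_{\alpha'}|+L_3\sum_iE\max_\alpha|\nabla_iF_\alpha|^3 .
$$

With (18), this proves the claim for fixed $p$.

For the maximum, put $L=\log^2n$ and $m(z)=L^{-1}\log\sum_\alpha e^{Lz_\alpha}$. Then $0\le m(z)-\max_\alpha z_\alpha\le K/\log n$. The function $\Phi(z)=\chi(m(z)-y)$ has $L_2\le CL$ and $L_3\le CL^2$, uniformly in $y$. So the bound above tends to zero. ∎

### A.6. Proofs of Theorem 3.8 and Corollary 3.9

Part (i) follows from Lemmas 3.5, 3.6 and 3.7.

*Part (ii): reduction to a grid.* Let $S$ be an equally spaced grid in $I$ that contains the endpoints, has mesh at most $n^{-14}$, and has $O(n^{14})$ points. Almost surely, $\theta_i$ can change only at the breakpoints $(|X_i-X_j|+|X_i-X_l|)/2$, with $i,j,l$ distinct.

The ellipsoid $\{x:|x-y|+|x-z|\le2r\}$ has volume $C_dr\,(r^2-|y-z|^2/4)_+^{(d-1)/2}$. For $r\le b+1$ this is Hölder continuous in $r$ with exponent $1/2$, uniformly in $y$ and $z$. Take two triples $(i,j,l)$ and $(i',j',l')$ with $i\notin\{i',j',l'\}$, and condition on all points except $X_i$. Since $f$ is bounded, their breakpoints lie in a common closed cell of the grid with probability at most $Cn^{-7}$.

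There are at most $n^6$ pairs of triples. So with probability $1-O(1/n)$, at most three of the $\theta_i$ vary on any one cell, and $T$ varies there by at most $C/n$. By Lemma 3.4, we may replace $I$ by $S$ on the left side of (2).

Let $W^*$ be a centered Gaussian vector on $S$ with the covariance of $W_n$, independent of $G$. Put $V=W^*/\tau$ and $u_n=\sqrt{2\log n}$. Apply Lemmas 3.5, 3.6(a) and 3.7 to the variables $\pm(G_n+W_n)(s)/\tau(s)$, $s\in S$. It then suffices to prove

$$
\max_S|G/\tau+V|-u_n\xrightarrow{P}\sup_I|G|/\tau . \tag{19}
$$

*Part (ii): the Gaussian maximum.* We claim that for each fixed interval $J\subset I$ of positive length,

$$
\max_{S\cap J}V=u_n+o_P(1). \tag{20}
$$

By Lemma 3.6(b), $\operatorname{Var}V(s)\approx1$.

For the upper bound, take a subgrid of $S\cap J$ with spacing of order $1/(n\log^8n)$. The maximum over the subgrid exceeds $u_n+\epsilon$ with probability at most $C(\log n)^8e^{-\epsilon u_n}\to0$. By Lemma 3.6(b), the difference between $V(s)$ and its value at the nearest subgrid point has variance $O(\log^{-8}n)$. The largest of these $O(n^{14})$ Gaussian differences is therefore $o_P(1)$.

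For the lower bound, take a subgrid with spacing of order $(\log^8n)/n$. It has $m\asymp n/\log^8n$ points. Normalizing the variances changes the maximum by $o_P(1)$. By Lemma 3.6(c), the correlations are at most $\varrho=C\log^{-2}n$. Slepian's inequality says that the maximum of standard normal variables decreases stochastically when their correlations increase. So the maximum stochastically dominates

$$
\sqrt{1-\varrho}\,\max_{1\le j\le m}Z_j+\sqrt\varrho\,Z_0=u_n+o_P(1),
$$

where the $Z_j$ are independent standard normal variables. This proves (20), which also holds for $-V$.

For either sign, it follows that $\max_{S\cap J}\{\pm(G/\tau+V)\}-u_n$ lies between the infimum and the supremum of $\pm G/\tau$ on $J$, up to $o_P(1)$. Partition $I$ into finitely many intervals, and then let the mesh of the partition tend to zero. Continuity of $G/\tau$ gives (19), and hence (2).

Applying (2) on $J$ gives $u_n^{-1}\sup_J\sqrt n\,|T-D|/\tau\xrightarrow{P}1$. The same partition argument, with the continuity of $\tau$, gives (3).

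*Part (iii).* Apply the lemmas on $[a/2,b+1]$, and let a bar denote the average over $[s-w,s+w]$. By Lemma 3.6,

$$
\sup_{s\in I}\operatorname{Var}\bar W_n(s)\le C(nw)^{-1/4}+Cn^{-c}\approx0 .
$$

Lemma 3.7 with $N=0$ then gives $\max_S|\bar W_n|\xrightarrow{P}0$.

By Lemma 3.4, the functions $\sqrt n\,D$ and $G_n$ have Lipschitz constants $O_P(\sqrt n)$. So averaging changes them by $O_P(w\sqrt n)=o_P(1)$. Lemma 3.5 now gives $\max_S|\sqrt n\,(\bar T-D)-G_n|\xrightarrow{P}0$. Since $\bar T$ has Lipschitz constant $C/w$, the maximum over $S$ may be replaced by the supremum over $I$. ∎

*Proof of Corollary 3.9.* By Example 1 the normal density satisfies (R), and by Example 2 the process $G$ is not identically zero. The norm of a nonzero centered Gaussian element of $C(I)$ has a continuous distribution function (Tsirelson 1975). So (2) gives the limiting level. The width of the band tends to zero, so Theorem 3.3 gives the statement on power. ∎

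## References

Bickel, P. J. and Breiman, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* **11** 185–214.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

Díaz, M., Quiroz, A. J. and Velasco, M. (2019). Local angles and dimension estimation from data on manifolds. *J. Multivariate Anal.* **173** 229–247.

Hannig, J. and Marron, J. S. (2006). Advanced distribution theory for SiZer. *J. Amer. Statist. Assoc.* **101** 484–499.

Jammalamadaka, S. R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* **14** 1347–1358.

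Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* **47** 1663–1687.

Levina, E. and Bickel, P. J. (2005). Maximum likelihood estimation of intrinsic dimension. *Advances in Neural Information Processing Systems* **17**.

Little, A. V., Maggioni, M. and Rosasco, L. (2017). Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature. *Appl. Comput. Harmon. Anal.* **43** 504–567.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* **3** 1–18.

Ong, E.-J., Bobrowski, O., Reinert, G. and Skraba, P. (2026). A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493.

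Penrose, M. D. and Yukich, J. E. (2013). Limit theory for point processes in manifolds. *Ann. Appl. Probab.* **23** 2161–2211.

Seo, J., Jeong, W. and Kim, J. (2026). Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker–Planck equation. arXiv:2609.04822.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* **20** 847–856.

Wang, X. and Marron, J. S. (2008). A scale-based approach to finding effective dimensionality in manifold learning. *Electron. J. Stat.* **2** 127–148. arXiv:0710.5349.
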